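# Rényi Pufferfish Privacy with Sub-Gaussian Priors: From Samples to Certified Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent approach to Rényi Pufferfish Privacy (RPP) fits Gaussian mixture models (GMMs) to data and calibrates noise to the fit. Its guarantee concerns the fitted priors only. We obtain a guarantee for the true priors on $\mathbb R^d$, assuming that they are mixtures of $\sigma$-sub-Gaussian laws with means in a ball of radius $R$. The bounds $R,\sigma$ are known, the order $\alpha$ is fixed, and $d$ is large.

First, at noise variance of order $R^2+\sigma^2\sqrt d$ or more, every such prior can be replaced by a GMM with a dimension-free number of components, at an arbitrarily small change in privacy loss. Second, two convex programs fit an accurate GMM from $d^3$ samples. This gives a polynomial-time mechanism that attains $(\alpha,\epsilon)$-RPP for the true priors, with no failure probability. For fixed $\epsilon$, and up to vanishing slack in variance and budget, it uses at most the larger of the least private isotropic Gaussian variance and a floor of order $R^2/\ln d+\sigma^2\sqrt{d/\ln d}$. Third, with polynomially many public samples, no additive noise of any shape has a floor of smaller order. Calibrating to the empirical distributions can require variance of order $\sigma^2d/\ln d$.

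**Index Terms.** Pufferfish privacy, Rényi divergence, Gaussian mixture model, sub-Gaussian distribution, minimax lower bound.

## I. Introduction

Released data are often correlated with attributes that must stay secret. Pufferfish privacy [1] describes this correlation by the distribution of the data under each secret, and requires the corresponding outputs to be hard to distinguish. Rényi Pufferfish Privacy (RPP) [2] measures distinguishability by the Rényi divergence. The usual mechanisms add noise calibrated to a transport distance between the priors [2]–[5].

Yang et al. [6] reduce this noise by modeling the priors. For scalar Gaussian priors they compute the exact privacy loss. For other priors they fit a GMM by expectation-maximization and apply a transport condition to its components. This leaves three questions open.

- Does a small GMM capture the privacy loss of a general prior? Weak approximation is not enough, since the divergence is sensitive to rare outputs.
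- Can such a GMM be found efficiently from samples?
- How much noise is the price of not knowing the prior?

We answer these questions in high dimension for mixtures of $\sigma$-sub-Gaussian laws with means of norm at most $R$. We assume no independence between coordinates, no density and no log-concavity. For noise variance $\theta^2$ and sample size $n$, the answers involve

$$\kappa(\theta)=\frac{R^2}{\theta^2}+\frac{d\sigma^4}{\theta^4},\qquad \tau(n)=\sigma^2+\frac{R^2}{\ln n}+\sigma^2\sqrt{\frac d{\ln n}}. \tag{1}$$

Our contributions are as follows. Constants depend only on $\alpha$.

1. **Mixtures suffice.** For $\theta^2\ge16\alpha\sigma^2$, every prior in the class can be replaced by a $K$-component GMM while changing the privacy loss by at most $Ce^{C\kappa}(K^{-1/2}+d^{-c})$. When $\kappa\le d$, a number of components exponential in $\kappa$ is necessary among GMMs obeying the same bounds $R,\sigma$ (Theorem IV.2).
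2. **They can be fitted in polynomial time.** From $n\ge d^3$ samples, two convex programs produce a GMM with expected error $Ce^{C\kappa}d^{-c}$ (Theorem IV.4).
3. **The fit yields a true guarantee.** For large $d$ and $\epsilon>5\eta$, where $\eta=d^{-c}$, the resulting mechanism is $(\alpha,\epsilon)$-RPP for all priors in the class. Its expected variance is at most $1+C\eta$ times the larger of $C\tau(d)$ and the optimal isotropic Gaussian variance at budget $\epsilon-5\eta$. A fit with no running-time guarantee lowers the floor to $C\tau(n)$ (Theorem IV.6).
4. **The floor is optimal.** For large $n$ and $\epsilon\le\frac12\ln n$, every RPP rule based on $n$ public samples uses variance at least $c\tau(n)$ on an instance that needs no noise. This holds for isotropic Gaussian noise in every dimension, and for all additive noise when $d\ge C\ln n$ (Theorem V.1).

The results are asymptotic, and our exponents $c$ are too small to give practical parameters. They concern noise larger than the spread of one coordinate, as when records are privatized separately and then aggregated.

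**Related Works.** Gaussian and GMM priors were studied for approximate Pufferfish privacy by Ding [7] and for RPP in [6]. These works, the $\alpha$-Wasserstein mechanism [5] and the kernel Stein certificates of [8] give guarantees for specified priors. Estimated priors appear in [9], for finite alphabets, and in PAC privacy [10], which calibrates a mutual information bound by simulation.

Goldfeld et al. [11] study the Gaussian-smoothed empirical measure. Their $\chi^2$ bound needs $\exp(O(d\sigma^2/\theta^2))$ samples, whereas our exponent involves $d\sigma^4/\theta^4$. Sreekumar and Kato [12] prove deviation bounds for the corresponding plug-in Rényi estimator.

Lemma IV.1 is related to the theorem that uniformly random projections are nearly Gaussian mixtures [13], [14], and to work on inner products of log-concave vectors [15]. Its proof uses the energy increment of Frieze and Kannan [16] and a Gaussian perturbation inspired by Latała [17]. Bounding negative moments through convexity and Gaussian concentration is familiar from disordered systems [18]. Minimum-distance fitting is classical [19].

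**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm, with inner products $\langle\cdot,\cdot\rangle$. Let $\gamma_\theta=\mathcal N(0,\theta^2I)$ and $\gamma=\gamma_1$, and let $\|\cdot\|_p$ be the norm of $L^p(\gamma)$. Positive constants $C,c$ depend only on $\alpha$ and may change between lines. Powers of $\kappa$ are absorbed into $Ce^{C\kappa}$. Throughout, $m=4\alpha$.

**Organization.** Section II sets up the problem. Section III proves that the privacy loss is stable in the priors. Section IV approximates and fits priors by GMMs and gives the mechanism. Section V proves the lower bounds, and Section VI concludes.

## II. Preliminaries

**Rényi Pufferfish Privacy.** Fix $\alpha>1$ and let $D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\int p^\alpha q^{1-\alpha}$. The query output $X$ has law $P$ under one secret and $Q$ under another. We release $Y=X+N$ with independent noise $N$. For $N\sim\gamma_\theta$, the privacy loss and the optimal scale are

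$$L_\theta(P,Q)=\max\{D_\alpha(P*\gamma_\theta\|Q*\gamma_\theta),\ D_\alpha(Q*\gamma_\theta\|P*\gamma_\theta)\},$$

$$\theta^*(\epsilon)=\inf\{\theta:L_\theta(P,Q)\le\epsilon\}.$$

The loss is non-increasing in $\theta$ by data processing. Finitely many secret pairs are therefore handled by taking the largest scale, and we treat one pair.

**Prior Class.** A vector $W$ is *$\sigma$-sub-Gaussian* if $\mathbb Ee^{\langle u,W\rangle}\le e^{\sigma^2|u|^2/2}$ for all $u$.

**Definition II.1.** For $R\ge0$ and $\sigma>0$, the class $\mathcal C$ consists of the laws of $X=\mu+W$, where $\mu$ is random, $|\mu|\le R$, and $W$ is $\sigma$-sub-Gaussian conditionally on $\mu$. A Gaussian $\mathcal N(\mu,A)$ is *admissible* if $|\mu|\le R$ and $0\preceq A\preceq\sigma^2I$.

The class is convex and contains all mixtures of admissible Gaussians.

**Calibration from Samples.** A *rule* receives $n$ samples from each of $P$ and $Q$, independent of the record $X$, and outputs a noise law $\nu$. The samples and the rule's random coins are public.

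**Definition II.2.** A rule is *$(\alpha,\epsilon)$-RPP* if, for all $P,Q\in\mathcal C$,

$$\mathbb E\,e^{(\alpha-1)D_\alpha(P*\nu\|Q*\nu)}\le e^{(\alpha-1)\epsilon}, \tag{2}$$

and likewise for the reversed divergence.

This is the ordinary RPP condition for the joint law of the samples, the coins and $Y$.

**Gaussian Tools.** We use four known facts.

(G1) [20] If $W$ is $1$-sub-Gaussian and $0\preceq B\prec I$, then $\mathbb Ee^{W^\top BW/2}\le\det(I-B)^{-1/2}$.

(G2) Hypercontractivity [21]. The Ornstein–Uhlenbeck operator satisfies $\|T_\rho f\|_m\le\|f\|_2$ for $\rho^2\le1/(m-1)$. It maps $e^{\langle x,\cdot\rangle-|x|^2/2}$ to the same function with $\rho x$ in place of $x$.

(G3) Maurey's inequality [22]. If $g_1(x)\le g_2(y)+|x-y|^2/4$ for all $x,y$, then $\int e^{g_1}d\gamma\int e^{-g_2}d\gamma\le1$.

(G4) [23] Put $\Sigma_\alpha=(1-\alpha)\Sigma_0+\alpha\Sigma_1$. The divergence of $\mathcal N(\mu_0,\Sigma_0)$ from $\mathcal N(\mu_1,\Sigma_1)$ is

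$$\frac\alpha2(\mu_0-\mu_1)^\top\Sigma_\alpha^{-1}(\mu_0-\mu_1)+\frac1{2(1-\alpha)}\ln\frac{\det\Sigma_\alpha}{(\det\Sigma_0)^{1-\alpha}(\det\Sigma_1)^\alpha}$$

if $\Sigma_\alpha\succ0$, and is infinite otherwise. Both terms are nonnegative. The formula also holds at order $1/2$.

## III. RPP Sub-Gaussian Priors

This section reduces the comparison of privacy losses to a Hilbert space distance.

### A. Likelihood Ratios

For $X\sim P$ and an independent $G\sim\gamma$, the density of $X/\theta+G$ with respect to $\gamma$ is

$$Z_P^\theta(y)=\mathbb E\exp\Big(\frac{\langle X,y\rangle}\theta-\frac{|X|^2}{2\theta^2}\Big).$$

Put $\Delta_\theta(P,P')=\|Z_P^\theta-Z_{P'}^\theta\|_2$. Gaussian integration gives

$$\langle Z_P^\theta,Z_{P'}^\theta\rangle=\mathbb Ee^{\langle X,X'\rangle/\theta^2},\qquad (X,X')\sim P\otimes P'. \tag{3}$$

In proofs we usually rescale to $\theta=1$ and drop the superscript. Then $R\le\sqrt\kappa$ and $\sigma^2\le\sqrt{\kappa/d}$.

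**Lemma III.1.** *Let $\theta=1$ and $\sigma^2\le1/2$. For admissible Gaussians,*

$$\ln\langle Z_{\mathcal N(\mu,A)},Z_{\mathcal N(\mu',A')}\rangle=\langle\mu,\mu'\rangle+\tfrac12\langle A,A'\rangle+O(\sigma^2\kappa). \tag{4}$$

*Moreover, $\langle Z_P,Z_{P'}\rangle\le e^{C\kappa}$ for all $P,P'\in\mathcal C$.*

*Proof.* Put $M=A^{1/2}A'A^{1/2}$ and $b=A^{1/2}(\mu'+A'\mu)$. By (3), the left side of (4) equals

$$\langle\mu,\mu'\rangle+\tfrac12\mu^\top A'\mu+\tfrac12b^\top(I-M)^{-1}b-\tfrac12\ln\det(I-M).$$

The two middle terms are $O(\sigma^2R^2)$. Since $0\preceq M\preceq\sigma^4I$, the last is $\frac12\langle A,A'\rangle+O(d\sigma^8)$.

For general priors, (3) can only increase when we replace $W$, and then $W'$, by independent $\mathcal N(0,\sigma^2I)$ vectors. Now apply (4) conditionally on the means. ∎

**Lemma III.2.** *If $P\in\mathcal C$ and $\theta^2\ge2m\sigma^2$, then $\|Z_P^\theta\|_m$ and $\|1/Z_P^\theta\|_m$ are at most $e^{C\kappa(\theta)}$.*

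*Proof.* By (G2), $\|Z_P^\theta\|_m\le\|Z_P^{\theta/\sqrt m}\|_2$, and Lemma III.1 gives the first bound.

For the second, let $\theta=1$, $Z=Z_P$ and $f=\ln Z$. The function $f$ is convex, so

$$-mf(x)\le-mf(y)+m^2|\nabla f(y)|^2+|x-y|^2/4.$$

Let $Y=X+G$, which has law $Z\,d\gamma$. Then $\mathbb Ef(Y)\ge0$, since it is a relative entropy. By (G3) and Jensen's inequality,

$$\int Z^{-m}d\gamma\le\Big(\mathbb Ee^{(m-1)f(Y)-m^2|\nabla f(Y)|^2}\Big)^{-1}\le e^{m^2\mathbb E|\nabla f(Y)|^2}.$$

We have $\nabla f(Y)=\mathbb E[X\mid Y]$. Hence $\mathbb E|\nabla f(Y)|^2=\mathbb E\langle X_1,X_2\rangle$, where $X_1,X_2$ are independent posterior draws given $Y$. By Bayes' formula and (3),

$$\mathbb E\big[e^{\langle X_1,X_2\rangle}Z(Y)\big]=\mathbb E_{P\otimes P}\,e^{2\langle X,X'\rangle}\le e^{C\kappa}.$$

The last step is Lemma III.1 at scale $1/\sqrt2$. Jensen's inequality and $\mathbb Ef(Y)\ge0$ now give $\mathbb E\langle X_1,X_2\rangle\le C\kappa$. ∎

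### B. Stability of the Privacy Loss

**Proposition III.3.** *Let $P,P',Q,Q'\in\mathcal C$, $\theta^2\ge16\alpha\sigma^2$ and $\kappa=\kappa(\theta)$. For every $\theta'\ge\theta$, we have $L_{\theta'}(P,Q)\le C\kappa$ and*

$$|L_{\theta'}(P,Q)-L_{\theta'}(P',Q')|\le Ce^{C\kappa}\big(\Delta_{\theta/\sqrt m}(P,P')+\Delta_{\theta/\sqrt m}(Q,Q')\big).$$

*Proof.* Let $U,U',V,V'$ be the output densities of $P,P',Q,Q'$ at scale $\theta'$, relative to $\gamma_{\theta'}$. We take norms under that measure. These densities are conditional expectations of the corresponding densities at scale $\theta$.

By Jensen's inequality and Lemma III.2, they and their reciprocals have $L^m$ norm at most $e^{C\kappa}$. By (G2), $\|U-U'\|_m\le\Delta_{\theta/\sqrt m}(P,P')$, and similarly for $V-V'$.

Put $a=1-1/\alpha$. The divergence $D$ of $U$ from $V$ satisfies $e^{aD}=\|UV^{-a}\|_\alpha$, which is at most $e^{C\kappa}$ by Hölder's inequality. Using $\sinh(ax)\le\sinh x$ for $x\ge0$, we also have

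$$|UV^{-a}-U'V'^{-a}|\le|U-U'|\,V^{-a}+U'\,|V-V'|\,(VV')^{-(1+a)/2}.$$

Apply Hölder's inequality with at most four factors in $L^{4\alpha}$. This bounds $|e^{aD}-e^{aD'}|$, where $D'$ is the divergence of $U'$ from $V'$. That difference is at least $a|D-D'|$. The reversed divergence is handled in the same way. ∎

## IV. RPP Gaussian Mixture Models

We show that a close GMM exists, find one from samples, and then calibrate the noise to it.

### A. GMM Approximation

By (3), it suffices to understand a prior along random directions drawn from another member of $\mathcal C$. Along such directions, a sub-Gaussian vector is nearly Gaussian once a short label is revealed.

**Lemma IV.1.** *Let $\sigma=1$ and let $(\mu,W)$ be as in Definition II.1. There are a label $J=J(\mu,W)$ and a matrix $0\preceq A\preceq I$, measurable with respect to $\mathcal F=\sigma(\mu,J)$, with the following properties. Write $\mathbb E_{\mathcal F}$ for conditional expectation, and put*

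$$\beta(x)=\mathbb E\big|\mathbb E_{\mathcal F}e^{i\langle x,W\rangle}-e^{-x^\top Ax/2}\big|.$$

*(a) For every symmetric matrix $B$, $\ \mathbb E\langle WW^\top-A,B\rangle^2\le Cd^{26/27}\|B\|_F^2$.*

*(b) For every $1$-sub-Gaussian $w$ and $\lambda\ge0$, $\ \mathbb E\beta(\lambda w/\sqrt d)\le C(1+\lambda)^3d^{-1/36}$.*

*Proof.* Both claims are trivial for bounded $d$, so let $d$ be large. Put $h=d^{1/18}$, $H=\lceil h^2\rceil$ and $t^2=h/d$.

*Step 1: bounds for any short label.* Let $J$ take at most $2^H$ values, and let $p$ be the probability of its observed value given $\mu$. Then $\mathbb E[1/p]\le2^H$, so $\ell=1+\ln(1/p)$ satisfies $\mathbb E\ell^2\le CH^2$. The law of $W$ given $\mathcal F$ is at most $1/p$ times its law given $\mu$.

Put $b=\mathbb E_{\mathcal F}W$ and $S=\mathbb E_{\mathcal F}WW^\top$. Define $A$ by replacing each eigenvalue $a_k$ of $S$ with $\min(a_k,1)$. Let $B$ have the same eigenvectors, with eigenvalues $1-1/\max(a_k,1)$. Jensen's inequality and (G1) give

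$$\tfrac12\langle B,S\rangle\le\ln(1/p)-\tfrac12\ln\det(I-B).$$

Thus $\sum_{a_k>1}(a_k-1-\ln a_k)\le2\ell$. Since $x-\ln(1+x)\ge c\min(x,x^2)$ for $x\ge0$,

$$\|S-A\|_F\le C\ell,\qquad |b|^2\le\|S\|_{\rm op}\le C\ell. \tag{5}$$

*Step 2: choice of the label.* Let $T=(W,\sqrt{H/d}\,WW^\top)$. By (5), every label from Step 1 has energy $\mathbb E|\mathbb E_{\mathcal F}T|^2\le C_0H$ for a constant $C_0$.

Start with a constant label. Suppose that some $\phi(\mu,W)\in[-1,1]$ satisfies

$$\mathbb E\big|\mathbb E_{\mathcal F}[(T-\mathbb E_{\mathcal F}T)\phi]\big|^2>C_0.$$

Since $\phi$ is an average of sign-valued functions, convexity lets us take it to be sign-valued. Append it to the label, obtaining $\mathcal F'$. The inner expectation equals $\mathbb E_{\mathcal F}[(\mathbb E_{\mathcal F'}T-\mathbb E_{\mathcal F}T)\phi]$, so the energy increases by more than $C_0$.

This cannot happen $H$ times. For the final label and all complex $\phi(\mu,W)$ with $|\phi|\le1$,

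$$\mathbb E|\mathbb E_{\mathcal F}[(W-b)\phi]|^2\le C,\qquad \mathbb E\|\mathbb E_{\mathcal F}[(WW^\top-A)\phi]\|_F^2\le Cd/H. \tag{6}$$

Here we replaced $S$ by $A$ using (5) and $H^2\le Cd/H$.

*Step 3: proof of (a).* Let $\|B\|_F=1$ and $\xi=\langle WW^\top-A,B\rangle$. Taking $\phi=\operatorname{sign}\xi$ in (6) gives $\mathbb E|\xi|\le C\sqrt{d/H}$. The absolute eigenvalues of $B$ sum to at most $\sqrt d$, so Minkowski's inequality gives $\mathbb E\xi^4\le Cd^2$. Therefore

$$\mathbb E\xi^2\le(\mathbb E|\xi|)^{2/3}(\mathbb E\xi^4)^{1/3}\le CdH^{-1/3}\le Cd^{26/27}.$$

*Step 4: perturbing the direction.* From now on, $\mathbb E_{\mathcal F}$ integrates only $W$ and its copies. For fixed $x$, define

$$e_x=e^{i\langle x,W\rangle},\qquad \chi(x)=\mathbb E_{\mathcal F}e_x,\qquad F(x)=\mathbb E_{\mathcal F}[(W-b)e_x]-i\chi(x)Ax.$$

The vector $F(x)$ is the error in Gaussian integration by parts. We show that it lies near a small subspace determined by a very noisy copy of $x$.

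Let $G\sim\gamma$ be independent, and put

$$v=x+tG,\qquad \Psi(v)=\mathbb E_{\mathcal F}\big[We^{i\langle v,W\rangle+t^2|W|^2/2}\big],$$

$$\rho(W)=e^{it\langle G,W\rangle+t^2|W|^2/2}-1-it\langle G,W\rangle.$$

These are integrable by (G1). Expanding $\Psi(v)$ and using $tG=v-x$ gives

$$F(x)=\Psi(v)-\chi(x)b-i\chi(x)Av-E_1-E_2, \tag{7}$$

where $E_1=it\,\mathbb E_{\mathcal F}[(WW^\top-A)e_x]\,G$ and $E_2=\mathbb E_{\mathcal F}[We_x\rho(W)]$. By (6), $\mathbb E|E_1|^2\le Ct^2d/H\le C/h$.

To bound $E_2$, let $W'$ be an independent copy of $W$ given $\mathcal F$, and put $q=\langle W,W'\rangle$. Gaussian integration gives

$$\mathbb E_G\,\rho(W)\overline{\rho(W')}=e^{t^2q}-1-t^2q.$$

Hence $\mathbb E|E_2|^2\le t^4\,\mathbb E\big[|q|^3e^{t^2|q|}\big]$.

For copies that are independent given only $\mu$, sub-Gaussianity and (G1) bound the conditional mean of $e^{|q|/\sqrt{2d}}$ by $2(1-\frac1{2d})^{-d/2}\le3$. Thus $\mathbb E_{\mathcal F}e^{|q|/\sqrt{2d}}\le3/p^2$. Two applications of Jensen's inequality give

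$$\mathbb Ee^{|q|/\sqrt{8d}}\le2^{H+1},\qquad \mathbb Ee^{|q|/(H\sqrt{8d})}\le4.$$

Since $t^2H\sqrt{8d}\le1/2$ for large $d$, we obtain

$$\mathbb E|E_2|^2\le Ct^4H^3d^{3/2}\le Ch^8/\sqrt d=C/h.$$

Let $\Pi$ be the orthogonal projection onto the span of $\operatorname{Re}\Psi(v)$, $\operatorname{Im}\Psi(v)$, $b$ and $Av$. It has rank at most four and depends only on $(\mu,J,v)$. By (7),

$$\mathbb E|(I-\Pi)F(x)|^2\le C/h\quad\text{for every }x. \tag{8}$$

*Step 5: proof of (b).* Take $w$ independent of everything else. Put $u=\lambda w/\sqrt d$, and apply Step 4 with $x=ru$ for a fixed $r\in[0,1]$. As $\mathbb E|u|^2\le\lambda^2$, the mutual information satisfies

$$I(w;\mu,J,v)=I(w;v)\le\frac{\lambda^2}{2t^2}=\frac{\lambda^2d}{2h}.$$

For a fixed projection of rank at most four, (G1) gives $\mathbb Ee^{|\Pi w|^2/4}\le4$. The variational formula for relative entropy therefore yields

$$\tfrac14\mathbb E|\Pi w|^2\le I(w;v)+\ln4.$$

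It follows that $\mathbb E|\Pi u|^2\le C(1+\lambda)^4/h$. Also, $\mathbb E|F(ru)|^2\le C(1+\lambda)^2$ by (6). With (8) and Cauchy–Schwarz,

$$\mathbb E|u^\top F(ru)|\le\mathbb E\big[|\Pi u|\,|F(ru)|+|u|\,|(I-\Pi)F(ru)|\big]\le C(1+\lambda)^3h^{-1/2}.$$

Finally, $\psi(r)=\chi(ru)$ satisfies $\psi(0)=1$ and

$$\psi'(r)=-r\,(u^\top Au)\,\psi(r)+iu^\top F(ru)+i\langle u,b\rangle\psi(r).$$

Since $A\succeq0$ and $|\psi|\le1$, integration gives

$$|\psi(1)-e^{-u^\top Au/2}|\le\int_0^1|u^\top F(ru)|\,dr+|\langle u,b\rangle|.$$

By (5), $\mathbb E|\langle u,b\rangle|\le C\lambda\sqrt{H/d}$. Taking expectations proves (b). ∎

**Theorem IV.2 (GMM approximation).** *Let $\theta^2\ge16\alpha\sigma^2$, $\kappa=\kappa(\theta)$ and $K\ge1$.*

*(a) For every $P\in\mathcal C$, there is a uniform mixture $P_K$ of $K$ admissible Gaussians such that, for all $Q\in\mathcal C$ and $\theta'\ge\theta$,*

$$|L_{\theta'}(P,Q)-L_{\theta'}(P_K,Q)|\le Ce^{C\kappa}\big(K^{-1/2}+d^{-c}\big).$$

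*(b) If $\kappa\le d$, there is $P\in\mathcal C$ such that every mixture $P_K$ of $K$ admissible Gaussians has $L_\theta(P_K,P)\ge\kappa/1024-\ln(8K)$.*

*Proof.* (a) Apply Lemma IV.1 to $W/\sigma$ and multiply its matrix by $\sigma^2$. From now on, $A$ and $\beta$ refer to this rescaled pair $(W,A)$. Let $\tilde P$ be the average of the random admissible Gaussian $\mathcal N(\mu,A)$. We first claim that

$$\Delta_\vartheta(P,\tilde P)\le Ce^{C\kappa(\vartheta)}d^{-1/144}\quad\text{for every }\vartheta\ge2\sigma. \tag{9}$$

Rescale to $\vartheta=1$. Put $\bar P=(P+\tilde P)/2\in\mathcal C$ and

$$g(z)=\iint e^{z\langle x,x'\rangle}\,d(P-\tilde P)(x)\,d(P-\tilde P)(x').$$

By (3), $g(1)=\Delta_1(P,\tilde P)^2$. Lemma III.1 at scale $1/\sqrt2$ shows that $g$ is continuous and bounded by $Ce^{C\kappa}$ on the strip $0\le\operatorname{Re}z\le2$, and analytic inside it.

The characteristic functions of $P$ and $\tilde P$ differ at $x$ by at most $\beta(x)$, and $\beta$ is $2\sigma$-Lipschitz. Write $X'=\mu'+W'\sim\bar P$. The vector $W'/\sigma$ is $1$-sub-Gaussian, so Lemma IV.1(b) gives

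$$|g(iy)|\le2\,\mathbb E\beta(yX')\le4\sigma R|y|+C\big(1+|y|\sigma^2\sqrt d\big)^3d^{-1/36}.$$

Since $\sigma R\le\kappa^{3/4}d^{-1/4}$ and $\sigma^2\sqrt d\le\sqrt\kappa$, this is at most $Ce^{C\kappa}(1+|y|)^3d^{-1/36}$. Hadamard's three-lines theorem for $g(z)/(1+z)^3$ gives $g(1)\le Ce^{C\kappa}d^{-1/72}$, which proves (9).

Now form $P_K$ from $K$ independent copies of $(\mu,A)$. By independence and Lemma III.1,

$$\mathbb E\,\Delta_\vartheta(P_K,\tilde P)^2\le e^{C\kappa(\vartheta)}/K. \tag{10}$$

Take $\vartheta=\theta/\sqrt m$, fix a realization satisfying this bound, and apply Proposition III.3.

(b) Let $\theta=1$ and $M=\lfloor e^{\kappa/1024}\rfloor$. By the Gilbert–Varshamov bound, there are $s_1,\dots,s_M\in\{\pm1\}^d$ at pairwise Hamming distance at least $d/4$. Let $P$ be the uniform mixture of the Gaussians with parameters

$$\mu_k=Rs_k/\sqrt d,\qquad A_k=\sigma^2(I+\operatorname{diag}s_k)/2.$$

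Their pairwise squared distances $r^2=|\mu-\mu'|^2+\|A-A'\|_F^2$ are at least $\kappa/4$.

The function $-\ln\det$ is $\frac14$-strongly convex between $I$ and $2I$. By (G4), two noised admissible Gaussians at distance $r$ therefore have affinity $\int\sqrt{pp'}\le e^{-r^2/64}$. Each component of $P_K$ is at distance at least $\sqrt\kappa/4$ from all but at most one component of $P$. Its affinities with them thus sum to at most $2$.

Let $w_1,\dots,w_K$ be the weights of $P_K$. By subadditivity of the square root, the two noised mixtures have affinity at most $2\sum_l\sqrt{w_l/M}\le2\sqrt{K/M}$. Hence $D_\alpha\ge D_{1/2}\ge\ln\frac M{4K}$, which gives (b). ∎

When quadratic forms concentrate, one component suffices and the loss has a closed form.

**Corollary IV.3 (Single Gaussian).** *Let $P,Q\in\mathcal C$ have representations with deterministic means $\mu_P,\mu_Q$, and covariances $\Sigma_P,\Sigma_Q$. Suppose that both satisfy $\operatorname{Var}(W^\top BW)\le\sigma^4d^{8/9}\|B\|_F^2$ for all $B$. Then, for $\theta^2\ge16\alpha\sigma^2$,*

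$$L_\theta(P,Q)=\frac{\alpha|\mu_P-\mu_Q|^2}{2\theta^2}+\frac{\alpha\|\Sigma_P-\Sigma_Q\|_F^2}{4\theta^4}+O\big(e^{C\kappa(\theta)}d^{-c}\big).$$

*Proof.* By Cauchy–Schwarz, (6) holds for the constant label. Thus (9) holds with $\tilde P=\mathcal N(\mu_P,\Sigma_P)$, and likewise for $Q$. Apply Proposition III.3 and expand (G4) to second order. At $\theta=1$ the remainder is $O(\sigma^2\kappa)=O(\kappa^{3/2}d^{-1/2})$. ∎

### B. GMM Fitting

The label in Lemma IV.1 depends on the unknown prior, but we do not need to find it. For a sequence $\xi=(\xi_1,\dots,\xi_n)$ in a Euclidean space, define the norm

$$\|\xi\|_\star=\sup_{|b|=1}\Big(\frac1n\sum_{j=1}^n\langle\xi_j,b\rangle^2\Big)^{1/2}.$$

It is the operator norm of the matrix with rows $\xi_j/\sqrt n$. Matrices are treated as vectors with the Frobenius inner product.

Given samples $X_1,\dots,X_n$, the *convex fit* solves, in order,

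$$\min_{|\hat\mu_j|\le R}\big\|(X_j-\hat\mu_j)_j\big\|_\star,\qquad \min_{0\preceq\hat A_j\preceq\sigma^2I}\big\|(X_jX_j^\top-\hat\mu_j\hat\mu_j^\top-\hat A_j)_j\big\|_\star. \tag{11}$$

It returns $\hat P=\frac1n\sum_j\mathcal N(\hat\mu_j,\hat A_j)$. Both problems are semidefinite programs of polynomial size. Feasible solutions with additive errors $\sigma$ and $\sigma^2$, respectively, suffice.

**Theorem IV.4 (Convex fit).** *For $P\in\mathcal C$, $n\ge d^3$ and $\theta\ge2\sigma$,*

$$\mathbb E\,\Delta_\theta(P,\hat P)\le Ce^{C\kappa(\theta)}d^{-c}.$$

*Proof.* Let $\theta=1$. Write $X_j=\mu_j+W_j$, and let $A_j$ be the associated matrix from the proof of Theorem IV.2. By (9) and (10), it suffices to compare $\hat P$ with $P^\circ=\frac1n\sum_j\mathcal N(\mu_j,A_j)$.

For i.i.d. vectors $\xi_j$, bounding the sampling error of the second moment matrix in Frobenius norm gives

$$\mathbb E\|\xi\|_\star^2\le\|\mathbb E\xi_1\xi_1^\top\|_{\rm op}+\big(\mathbb E|\xi_1|^4/n\big)^{1/2}.$$

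Put $\Omega=\|(W_j)_j\|_\star+\sigma$ and $\Xi=\|(W_jW_j^\top-A_j)_j\|_\star+\sigma^2$. The relevant fourth moments are at most $C\sigma^4d^2$ and $C\sigma^8d^4$. Lemma IV.1(a) and $n\ge d^3$ give

$$\mathbb E\Omega\le C\sigma\le C(\kappa/d)^{1/4},\qquad \mathbb E\Xi\le C\sigma^2d^{13/27}\le C\sqrt\kappa\,d^{-1/54}. \tag{12}$$

The true means are feasible in (11), so $\|\hat\mu-\mu\|_\star\le2\Omega$. At the feasible point $(A_j)$, the residual of the second program is

$$(W_jW_j^\top-A_j)+W_j\mu_j^\top+\mu_jW_j^\top+(\mu_j-\hat\mu_j)\mu_j^\top+\hat\mu_j(\mu_j-\hat\mu_j)^\top.$$

If all $|b_j|\le R$, then $\|(\xi_jb_j^\top)_j\|_\star\le R\|\xi\|_\star$, by the Schur product theorem applied to the Gram matrices. The residual therefore has norm at most $\Xi+6R\Omega$. Hence $\|\hat A-A\|_\star\le2\Xi+12R\Omega$.

An admissible Gaussian has $|\mu'|\le\sqrt\kappa$ and $\|A'\|_F\le\sqrt\kappa$. Compare the $j$-th components of $\hat P$ and $P^\circ$ using (4) and $|e^a-e^b|\le\max(e^a,e^b)|a-b|$. Averaging over $j$ gives

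$$\big|\langle Z_{\hat P}-Z_{P^\circ},Z_{\mathcal N(\mu',A')}\rangle\big|\le Ce^{C\kappa}\big(\|\hat\mu-\mu\|_\star+\|\hat A-A\|_\star+\sigma^2\big).$$

This holds for all admissible Gaussians at once, and both $\hat P$ and $P^\circ$ are mixtures of them. Thus $\Delta_1(\hat P,P^\circ)^2$ is at most twice the right side. Take expectations and use (12). ∎

More than polynomially many samples can be exploited if running time is ignored. The *halfspace fit* is a member $\hat P\in\mathcal C$ minimizing $\sup_E|\hat P(E)-P_n(E)|$, where $E$ ranges over halfspaces and $P_n$ is the empirical law. A measurable minimizer exists because $\mathcal C$ is weakly compact and this distance is lower semicontinuous.

**Proposition IV.5 (Halfspace fit).** *For $P\in\mathcal C$, $n\ge d^3$ and $\theta\ge2\sigma$, this fit satisfies $\mathbb E\,\Delta_\theta(P,\hat P)\le Ce^{C\kappa(\theta)}n^{-1/12}$.*

*Proof.* Let $\theta=1$ and $\zeta=\sup_E|P(E)-\hat P(E)|$. The Vapnik–Chervonenkis bound [24] gives $\mathbb E\zeta\le C\sqrt{d/n}\le Cn^{-1/3}$.

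Let $M$ be the moment generating function of $\bar P=(P+\hat P)/2$. The superlevel sets of $e^{\langle x,\cdot\rangle}$ are halfspaces, so Markov's inequality gives

$$\Big|\int e^{\langle x,\cdot\rangle}d(P-\hat P)\Big|\le\int_0^\infty\min\Big(\zeta,\frac{2M(2x)}{s^2}\Big)ds=2\sqrt{2\zeta M(2x)}.$$

Integrate over $x$ against $|P-\hat P|\le2\bar P$. By (3) and Lemma III.1, $\Delta_1(P,\hat P)^2\le Ce^{C\kappa}\sqrt\zeta$. Jensen's inequality finishes the proof. ∎

### C. Mechanism Design

Put $\Lambda=d$ for the convex fit and $\Lambda=n$ for the halfspace fit. The constants $c_1,C_1$ below are chosen in the proof.

**Algorithm 1: Calibration from samples**

1. Set $\eta=\Lambda^{-c_1}$ and $\theta_0^2=C_1\tau(\Lambda)$. Fit $\hat P$ and $\hat Q$.
2. Set $\theta_-=\theta_0$ and $\theta_+=\theta_0/\eta$.
3. While $\theta_+>(1+\eta)\theta_-$:
   - Set $\theta=(\theta_-+\theta_+)/2$.
   - Average $(Z_{\hat P}^\theta)^\alpha(Z_{\hat Q}^\theta)^{1-\alpha}$ over $n$ fresh draws from $\gamma$. Do the same with $\hat P,\hat Q$ exchanged.
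   - Let $\tilde L$ be the logarithm of the larger average, divided by $\alpha-1$.
   - If $\tilde L\le\epsilon-3\eta$, set $\theta_+=\theta$. Otherwise set $\theta_-=\theta$.
4. Return the noise law $\gamma_{\hat\theta}$ with $\hat\theta=\theta_+$.

**Theorem IV.6 (Mechanism).** *Let $n\ge d^3$, $\Lambda\ge C$ and $\epsilon>5\eta$. Algorithm 1 is $(\alpha,\epsilon)$-RPP. For all $P,Q\in\mathcal C$,*

$$\mathbb E\hat\theta^2\le(1+C\eta)\max\big\{\theta^*(\epsilon-5\eta)^2,\ C_1\tau(\Lambda)\big\}.$$

*With the convex fit it runs in polynomial time.*

*Proof.* Take $C_1\ge16\alpha$. By (1), $\kappa_0=\kappa(\theta_0)\le2\ln\Lambda/C_1$. Let

$$\mathcal E=\sup_{\theta\ge\theta_0}|L_\theta(\hat P,\hat Q)-L_\theta(P,Q)|.$$

Proposition III.3, with Theorem IV.4 or Proposition IV.5, gives $\mathbb E\mathcal E\le Ce^{C\kappa_0}\Lambda^{-c_0}$ for some $c_0\le1/2$. Set $c_1=c_0/5$. Choose $C_1$ so large that each factor $e^{C\kappa_0}$ in this proof is at most $1/\eta$. Markov's inequality gives $\Pr(\mathcal E>\eta)\le C\eta^3$.

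Each Monte Carlo summand has mean at least one. By Lemma III.2, its second moment is at most $e^{C\kappa_0}$. Chebyshev's inequality shows that $\tilde L$ misses $L_\theta(\hat P,\hat Q)$ by more than $\eta$ with probability at most $C/(n\eta^3)\le C\eta^4$. There are $O(\ln(1/\eta))$ iterations. Thus, outside an event of probability $C\eta^3$, every $\tilde L$ is within $2\eta$ of the true loss.

Initially, Proposition III.3 gives $L_{\theta_+}(P,Q)\le C\eta^2\kappa_0\le\eta$. On the good event, the algorithm therefore maintains

$$L_{\theta_+}(P,Q)\le\epsilon-\eta,\qquad \theta_-\le\max\{\theta_0,\theta^*(\epsilon-5\eta)\}.$$

On the bad event we still have $\hat\theta\ge\theta_0$, so $e^{(\alpha-1)L_{\hat\theta}(P,Q)}\le e^{C\kappa_0}\le1/\eta$. Consequently, for large $\Lambda$,

$$\mathbb Ee^{(\alpha-1)L_{\hat\theta}(P,Q)}\le e^{(\alpha-1)(\epsilon-\eta)}+C\eta^2\le e^{(\alpha-1)\epsilon}.$$

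This proves (2) in both directions.

For the variance, use $\hat\theta\le(1+\eta)\theta_-$ on the good event. The bad event contributes at most $C\eta^3(\theta_0/\eta)^2=C\eta\theta_0^2$. With the convex fit, the algorithm solves four semidefinite programs and evaluates polynomially many Gaussian densities. ∎

## V. Utility Limits

We measure utility by the mean square error per coordinate, $\mathbb E|N|^2/d$.

### A. The Noise Floor

**Theorem V.1.** *Let $n\ge C$ and $\epsilon\le\frac12\ln n$, and consider an $(\alpha,\epsilon)$-RPP rule. Suppose that $d\ge C\ln n$, or that the rule always returns isotropic Gaussian noise. Then there is $Q\in\mathcal C$ such that, when both priors equal $Q$,*

$$\mathbb E|N|^2/d\ge c\,\tau(n).$$

*Proof.* First let $d\ge C\ln n$. We use a random admissible Gaussian $\Gamma$, a set $E_\Gamma$ and a radius $r$ with two properties:

- (i) $\Pr(y\in E_\Gamma)\le n^{-4}$ for every fixed $y$.
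- (ii) If $X\sim\Gamma$, then $\Pr(X+z\in E_\Gamma)\ge1/4$ for every fixed $z$ with $|z|\le r$.

Both probabilities include the choice of $\Gamma$.

*Reduction.* Let $Q$ be the average of $\Gamma$. Suppose that $\mathbb E|N|^2\le r^2/4$ on the instance $(Q,Q)$. Let $P$ be the uniform mixture of $n^3$ independent copies of $\Gamma$, and run the rule on $(P,Q)$.

With probability at least $1-1/n$, the samples from $P$ use distinct components. Given this event, and averaging over the components, they are i.i.d. from $Q$. Hence $\Pr(|N|\le r)\ge3/4-1/n$.

Let $E$ be the union of the sets $E_\Gamma$ over the components not used by the samples. Given their indices, these components are independent of $N$. If $X\sim Q$, property (i) gives $\Pr(Y\in E)\le1/n$. If $X\sim P$, its component is unused with conditional probability at least $1-n^{-2}$, and (ii) gives $\Pr(Y\in E)\ge1/8$.

The components, sample indices, samples and coins have the same joint law under both secrets. Given them, $Y$ has law $P*\nu$ or $Q*\nu$. Average (2) over $P$ and apply data processing to the event $Y\in E$. This gives $8^{-\alpha}n^{\alpha-1}\le e^{(\alpha-1)\epsilon}$, which is false for large $n$. Therefore $\mathbb E|N|^2>r^2/4$ on $(Q,Q)$.

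We now give two constructions. Put $a=C'\sqrt{\ln n/d}$ for a large absolute constant $C'$. We may assume $a\le1/8$.

*Hidden means.* Suppose $R>0$. Let $\Gamma$ be the point mass at $RU$, with $U$ uniform on the unit sphere, and let $E_\Gamma=\{y:\langle y,U\rangle>a|y|\}$. Concentration on the sphere [24] gives (i). With probability at least $1/2$ we have $\langle z,U\rangle\ge0$, and then $RU+z\in E_\Gamma$ whenever $|z|\le R/(2a)$. Thus (ii) holds with $r^2=cdR^2/\ln n$.

*Hidden covariances.* Let $\Pi$ be a uniformly random orthogonal projection of rank $k=\lfloor d/2\rfloor$. Put

$$\Gamma=\mathcal N(0,\sigma^2\Pi),\qquad B=\Pi-\tfrac kdI,\qquad E_\Gamma=\{y:y^\top By>a|y|^2\}.$$

Concentration on the sphere gives $\Pr(|y^\top By|>a|y|^2)\le n^{-4}$, which proves (i). With probability at least $1/4$, we have simultaneously $\langle X,z\rangle\ge0$, $|X|^2>d\sigma^2/4$ and $z^\top Bz\ge-a|z|^2$. On this event, $y=X+z$ satisfies

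$$y^\top By-a|y|^2\ge\tfrac14|X|^2-3a|z|^2.$$

Thus (ii) holds with $r^2=d\sigma^2/(48a)$. The larger of the two radii has $r^2\ge cd\,\tau(n)$.

*Gaussian noise when $d<C\ln n$.* Here $\tau(n)\le C(\sigma^2+R^2/\ln n)$. Take $Q=\delta_0$ and $P=(1-\frac1n)\delta_0+\frac1n\mathcal N(\mu,\sigma^2I)$ with $|\mu|=R$. With probability at least $1/4$, all samples are zero and the rule behaves as on $(Q,Q)$.

Let $D(\theta)$ be the divergence of $\mathcal N(\mu,(\sigma^2+\theta^2)I)$ from $\gamma_\theta$. By (2), the scale chosen on $(Q,Q)$ satisfies

$$\tfrac14n^{-\alpha}\,\mathbb Ee^{(\alpha-1)D(\hat\theta)}\le e^{(\alpha-1)\epsilon}.$$

Hence $\mathbb ED(\hat\theta)\le C\ln n$. By (G4), $\hat\theta^2>(\alpha-1)\sigma^2$ almost surely, and $D(\hat\theta)\ge\alpha R^2/(2\hat\theta^2)$. Jensen's inequality gives $\mathbb E\hat\theta^2\ge cR^2/\ln n$. ∎

For $n=d^k$ with fixed $k\ge3$, we have $\tau(n)\ge\tau(d)/k$. The floor of the polynomial-time mechanism is then optimal up to a constant among all additive rules.

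### B. Baselines

A common alternative is to use the empirical laws as the priors. The next bound applies to their exact loss, and hence to every sufficient condition evaluated on them.

**Proposition V.2.** *Let $P=Q=\mathcal N(0,\sigma^2I)$, $n\ge2$ and $d\ge C\ln n$. With probability at least $1-1/n$, the empirical laws satisfy $L_\theta(P_n,Q_n)\ge\ln n-C$ for all $\theta^2\le d\sigma^2/(16\ln n)$.*

*Proof.* By a $\chi^2$ tail bound and a union bound, with the stated probability all distances between the two samples are at least $\sigma\sqrt d$. The nearest-neighbor test between $P_n*\gamma_\theta$ and $Q_n*\gamma_\theta$ then has both errors at most $ne^{-d\sigma^2/(8\theta^2)}\le1/n$. Apply data processing. ∎

On this instance, with $R=0$, fixed $\epsilon$ and $n=d^3$, calibration to the empirical laws needs variance at least $c\sigma^2d/\ln d$. Algorithm 1 uses $O(\sigma^2\sqrt{d/\ln d})$.

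There is also a gap when the priors are known. Let $P$ be uniform on $\{\pm\sigma\}^d$ and let $Q=\mathcal N(0,\sigma^2I)$. Every coupling has $\mathbb E|X-X'|^2\ge cd\sigma^2$. The transport condition

$$\mathbb Ee^{\alpha(\alpha-1)|X-X'|^2/(2\theta^2)}\le e^{(\alpha-1)\epsilon}$$

therefore requires $\theta^2\ge cd\sigma^2/\epsilon$. By Corollary IV.3, the true loss already tends to zero at $\theta^2=\sigma^2\sqrt d$.

## VI. Conclusion

For mixtures of sub-Gaussian laws with known bounds $R,\sigma$, Gaussian mixtures capture the Rényi privacy loss in high dimension once the noise variance exceeds $C\tau(d)$. They can be fitted by convex programming, and the resulting mechanism protects the true priors. Above this floor it asymptotically matches the best isotropic Gaussian noise. With polynomially many public samples, no additive rule has a floor of smaller order. Two questions remain: whether the exponents can be made practical, and whether the floor $\tau(n)$ can be reached in time polynomial in $n$ when $n$ is superpolynomial in $d$.
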